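\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\title{What Subgraph Counts Determine About Codes: Reconstruction and Precision in the Hamming Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix a prime power $q$ and $0<\delta<1-1/q$, and let $n$ be large. Codes of distance at least $\delta n$ in $\Fq^n$ are the independent sets of a proximity graph $\Gamma$. We ask how large an independent set is forced by the subgraph counts of $\Gamma$. We prove that the exact counts of subgraphs with $O(\log n)$ edges determine $\Gamma$ among all graphs on $q^n$ vertices, and that a relative error $\eps$ in these counts leaves at most an $n^{O(1)}\eps$ fraction of the edges undetermined. In contrast, counts of subgraphs with $o(n/\log n)$ edges, known to relative error $q^{-\eta n}$, cannot force a rate exceeding the Gilbert-Varshamov rate by more than $\eta$. For square $q$ and infinitely many $n$, subgraphs with $O(\log n)$ edges achieve this gain as long as the resulting rate does not exceed the Tsfasman-Vl\u{a}du\c{t}-Zink bound. For $q=2$ and subgraph sizes between these two scales, we characterize the forced size at every precision, up to a subexponential factor, in terms of distance distributions of codes.
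\end{abstract}

\section{Introduction}

A code is a nonempty set $\cC\subseteq\Fq^n$, and $A_q(n,d)$ is the largest size of a code in which distinct words have Hamming distance $d_H$ at least $d$. Throughout, $q$ and $0<\delta<1-1/q$ are fixed and $n$ is sufficiently large. We put
\[
N=q^n,\quad r=\lceil\delta n\rceil-1,\quad S_j=\binom nj(q-1)^j,\quad V_j=S_0+\dots+S_j,\quad V=V_r.
\]
The \textit{proximity graph} $\Gamma=\Gamma_{<\delta n}(\Fq^n)$ joins distinct words at distance at most $r$, so its independence number is $\alpha(\Gamma)=A_q(n,r+1)$. The Gilbert-Varshamov (GV) bound reads $\alpha(\Gamma)\geq N/V=q^{(1-H_q(\delta)+o(1))n}$, where $H_q$ is the $q$-ary entropy function.

Jiang and Vardy \cite{jiang} gained a factor of order $n$ over this bound for binary codes by counting triangles in $\Gamma$. A gain of the same order has recently been obtained for linear codes \cite{saglam,yuan}. For square $q\geq49$ and $\delta$ in a suitable interval, the codes of Tsfasman, Vl\u{a}du\c{t} and Zink (TVZ) \cite{tvz} gain an exponential factor. Waite and Aydin considered whether subgraph counts could also give an exponential gain. Writing $\inj(H,G)$ for the number of injective homomorphisms from $H$ to $G$, they proved the following.

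\begin{theorem}[Waite, Aydin \cite{waite}]
Every fixed graph $H$ satisfies $\inj(H,\Gamma)\geq q^{-o(n)}N^{v(H)}(V/N)^{e(H)}$.
\end{theorem}

This excludes arguments that rely on some subgraph being scarce. It does not say what the counts, taken together, imply. We therefore ask: \textit{if a graph has the subgraph counts of $\Gamma$, how much of the Hamming space, and of its codes, must it contain?}

For $0\leq\eps\leq1$, call a graph $G$ on $N$ vertices a \textit{$(k,\eps)$-model} if
\[
|\inj(H,G)-\inj(H,\Gamma)|\leq\eps\,\inj(H,\Gamma)\qquad\text{for all $H$ with at most $k$ edges.}
\]
The \textit{forced size} $f(k,\eps)$ is the least independence number of a $(k,\eps)$-model. It is the best lower bound on $A_q(n,r+1)$ that any argument can deduce from these data alone. To describe it, we use the distance distribution of a code and set
\[
a_j(\cC)=\frac{|\{(x,y)\in\cC^2:d_H(x,y)=j\}|}{|\cC|},\qquad
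\Phi(\eps)=\max_{\cC}\frac{|\cC|}{1+\eps V\max_{j\geq1}a_j(\cC)/S_j},
\]
where $\cC$ ranges over the codes of minimum distance greater than $r$.

Our results are as follows, for a constant $C=C(q,\delta)$.
\begin{enumerate}
\item For $k\geq C\log n$, every $(k,\eps)$-model is within $n^C\eps NV$ edge changes of $\Gamma$ (Theorem \ref{thm: rigid}). This is our main result. In particular, exact counts of subgraphs with $O(\log\log N)$ edges determine $\Gamma$ up to isomorphism.
\item For $1\leq k\leq n$ and $\eps>0$ we have $f(k,\eps)\leq(2k)^{Ck}nN/(\eps V)$ (Theorem \ref{thm: barrier}). Thus, for fixed $k$ and $\eps>0$, the Jiang-Vardy factor $n$ is the most that counts can give.
\item For $q=2$ and $C\log n\leq k=o(n/\log n)$ we have $f(k,\eps)=2^{o(n)}\Phi(\eps)$, uniformly in $\eps$ (Corollary \ref{cor: binary}).
\item For square $q$, the same range of $k$, and infinitely many $n$, precision $q^{-\eta n}$ forces exactly the rate $1-H_q(\delta)+\eta$, provided that $\eta\geq0$ and this rate is at most the TVZ rate (Theorem \ref{thm: tvz}).
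\end{enumerate}

Lov\'asz \cite{lovasz} showed that a graph is determined by its homomorphism counts from all graphs. Forcing structure by a few counts is the subject of quasirandomness and finite forcibility \cite{cgw,sos,szegedy}, from which we borrow the use of rooted counts and sums of squares. Those results concern dense graphs up to an error $o(N^2)$, whereas $\Gamma$ has $N^{2-\Omega(1)}$ edges. Hamming graphs, which join words at distance one, have been characterized by their intersection numbers when $q\neq4$ \cite{egawa}, and hypercubes by their distance spectra \cite{koolen} and by curvature \cite{liu}. In our problem the distance-one graph is not given and has to be recovered. We know of no earlier reconstruction of $\Gamma$ from small subgraph counts.

All graphs are finite and simple. Unless stated otherwise, constants depend only on $q$ and $\delta$. We write $O^*(u)$ for a quantity of absolute value at most $n^{O(1)}u$. The letters $B$ and $M$ denote the adjacency matrices of $\Gamma$ and $G$ \textit{with ones on the diagonal}, and
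\[
\hom(H,M)=\sum_{\varphi:V(H)\to V(G)}\ \prod_{uv\in E(H)}M(\varphi(u),\varphi(v)).
\]
If $H$ has a root, $\hom_x(H,M)$ is the part of this sum in which the root is sent to $x$. We use Tur\'an's theorem in the form $\alpha(G)\geq v(G)/(\overline d(G)+1)$, where $\overline d$ is the average degree.

\section{Basic Results}

\begin{remark}
\label{rmk: hom}
Grouping maps by their fibres expresses $\hom(H,M)$ as a sum of terms $\inj(H',G)$ with $e(H')\leq e(H)$. Hence a $(k,\eps)$-model satisfies $|\hom(H,M)-\hom(H,B)|\leq\eps\hom(H,B)$ whenever $e(H)\leq k$.
\end{remark}

Given a map $V(H)\to\Fq^n$, the \textit{length} of an edge is the distance between the images of its ends. The next lemma is a version of the positivity of correlations in ferromagnetic Potts models \cite{fk}.

\begin{lemma}
\label{lem: mono}
For $\mathbf r\in\{0,\dots,n\}^{E(H)}$, let $Z(\mathbf r)$ count the maps $V(H)\to\Fq^n$ in which each edge $e$ has length at most $r_e$. Then $Z(\mathbf r)/\prod_eV_{r_e}$ is nonincreasing in each $r_e$.
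\end{lemma}
\begin{proof}
Fix $e=uv$. Count the maps that send $u,v$ to given words $x,y$ and obey the constraints on all other edges. By symmetry the count is a function $F(j)$ of $j=d_H(x,y)$. Since $Z(\mathbf r)/V_{r_e}$ is $N$ times the average of $F$ over a ball of radius $r_e$, it suffices to show that $F$ is nonincreasing.

Suppose $x_1=y_1$, and obtain $y'$ from $y$ by changing its first coordinate. Fix coordinates $2,\dots,n$ of all images, in such a way that no constraint is yet violated. The remaining constraints say that the first coordinate is constant on each component of a certain subgraph. If $u,v$ lie in different components, then $(x,y)$ and $(x,y')$ have equally many completions. Otherwise $(x,y')$ has none.
\end{proof}

\begin{lemma}
\label{lem: inj}
If $H$ has no isolated vertices and $1\leq e(H)\leq k\leq n$, then $\hom(H,B)\leq(2k)^{O(k)}\inj(H,\Gamma)$.
\end{lemma}
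\begin{proof}
Let $\ell=\lceil\log_2(2k)\rceil$. Since $V_j/V_{j-1}=O(1)$ for $j\geq r/2$, Lemma \ref{lem: mono} gives at least $2^{-O(k\ell)}\hom(H,B)$ maps with all lengths at most $r-\ell$. Overwrite the first $\ell$ coordinates of the images by fixed distinct labels. The result is an injective homomorphism to $\Gamma$, and each one arises at most $q^{2k\ell}$ times.
\end{proof}

The additive characters of weight $j$ are eigenvectors of $B$ with a common eigenvalue $\lambda_j$. We have $\lambda_0=V$. For $j\geq1$, $\lambda_j$ is the coefficient of $z^r$ in $(1+(q-1)z)^{n-j}(1-z)^{j-1}$. We record some estimates of a standard kind.

\begin{lemma}
\label{lem: est}
There is a constant $0<\gamma<1$ such that:
\begin{enumerate}
\item[(i)] $B^2(x,y)\leq2\gamma^{d_H(x,y)}V$.
\item[(ii)] $\Omega(V)\leq\lambda_1\leq\gamma V$. For $j\geq1$ we have $|\lambda_j|\leq\gamma^{j-1}\lambda_1$ if $q\geq3$, and $|\lambda_j|\leq\gamma^{\min(j-1,n-j)}\lambda_1$ if $q=2$. In the latter case $\lambda_n=(-1)^r\lambda_1$.
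\item[(iii)] $B^i(x,y)\leq2V^i/N$ whenever $qn\gamma^i\leq1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
A hypergeometric variable $X$ is distributed as a sum of independent Bernoulli variables \cite{vatutin}. Consequently $\mathbb Eu^X\leq e^{(u-1)\mathbb EX}$ for $u>0$, and $|\mathbb E(-1)^X|\leq e^{-2\operatorname{Var}X}$.

(i) Take $x=0$ and $y$ of weight $j$. By symmetry, at least half of the words $z$ counted by $B^2(0,y)$ satisfy $d_H(z,y)\leq d_H(z,0)$. Let $z$ be uniform of a given weight at most $r$. Within the support of $y$, let $X$ count the positions with $z_i\neq0$, and $Y$ those with $z_i=y_i$. The inequality means $X+Y\geq j$, and for $u>1$ its probability is at most
\[
u^{-j}\,\mathbb E\Bigl(\frac{u(q-2+u)}{q-1}\Bigr)^X\leq\exp\Bigl(j\Bigl(\delta\,\frac{u(q-2+u)}{q-1}-\delta-\ln u\Bigr)\Bigr).
\]
The coefficient of $j$ vanishes at $u=1$ and has derivative $\delta q/(q-1)-1<0$ there. So it is negative for some $u>1$.

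(ii) We have $\lambda_1=(1-r/n)S_r$. Also $V=O(S_r)$, because $S_{j-1}/S_j\leq\delta/((1-\delta)(q-1))<1$ for $j\leq r$. Next, $\lambda_j/\lambda_1=\mathbb E(-1/(q-1))^X$, where $X$ is the size of the intersection of a random $r$-subset of $[n-1]$ with $[j-1]$. Here $\mathbb EX=\Omega(j-1)$ and $\operatorname{Var}X=\Omega(\min(j-1,n-j))$. For $q\geq3$ use $|\lambda_j/\lambda_1|\leq\mathbb E2^{-X}$, and for $q=2$ use the variance bound. If $j=n$ then $X=r$.

(iii) By (ii), $NB^i(x,y)\leq\sum_jS_j|\lambda_j|^i\leq V^i\bigl(1+2\sum_{j\geq1}(qn\gamma^i)^j\bigr)\leq 2V^i$.
\end{proof}

\section{Models with Small Independence}

In this section we add random edges to $\Gamma$. There are enough of them to destroy large codes, but too few to disturb the counts.

\begin{theorem}
\label{thm: barrier}
There is a constant $C$ such that for all $1\leq k\leq n$ and $0<\eps\leq1$:
\begin{enumerate}
\item[(i)] $f(k,\eps)\leq(2k)^{Ck}\,nN/(\eps V)$;
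\item[(ii)] if $q=2$, then $f(k,\eps)\leq n^{Ck}\,\Phi(\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Form $G\supseteq\Gamma$ by joining each pair at distance $j>r$ independently with probability $\pi_j$. An independent set $I$ of $\Gamma$ stays independent with probability at most $\exp(-\frac12|I|\sum_{j>r}a_j(I)\pi_j)$. By a union bound, with probability at least $3/4$ every nonempty independent set $I$ of $G$ satisfies
\begin{equation}
\label{eq: survive}
\sum_{j>r}a_j(I)\pi_j\leq4\ln N.
\end{equation}

It suffices to control the counts of the at most $(2k)^{2k}$ graphs $H$ with at most $k$ edges and no isolated vertices. For $F\subseteq E(H)$ and integers $j_e>r$ $(e\in F)$, let $Z_{F,\mathbf j}$ count the maps in which each $e\in F$ has length $j_e$ and all other edges have length at most $r$. Then
\begin{equation}
\label{eq: excess}
\mathbb E\bigl[\inj(H,G)-\inj(H,\Gamma)\bigr]\leq\sum_{F\neq\emptyset}\sum_{\mathbf j}Z_{F,\mathbf j}\prod_{e\in F}\pi_{j_e}.
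\end{equation}
If the right side is at most $\frac14(2k)^{-2k}\eps\,\inj(H,\Gamma)$ for every such $H$, then Markov's inequality gives a $(k,\eps)$-model satisfying \eqref{eq: survive}.

(i) Take $\pi_j=\theta V/N$ with $\theta\leq1$. By Lemma \ref{lem: mono}, with radius $n$ on $F$, the inner sum in \eqref{eq: excess} is at most $\theta^{|F|}\hom(H,B)$. By Lemma \ref{lem: inj}, some $\theta=\eps(2k)^{-O(k)}$ suffices. Now \eqref{eq: survive} reads $(|I|-1)\theta V/N\leq4\ln N$, which proves (i).

(ii) Take $\pi_j=\min(1,\theta V/S_j)$ with $\theta\leq1/n$. We claim that each of the at most $(n+1)^k$ terms of \eqref{eq: excess} is at most $n\theta\hom(H,B)$. Given the claim, some $\theta=\eps n^{-O(k)}$ suffices. An independent set $I$ of $G$ has $a_j(I)=0$ when $\pi_j=1$, so \eqref{eq: survive} gives $a_j(I)/S_j\leq4\ln N/(\theta V)$ for all $j\geq1$. Hence $|I|\leq(1+4\eps\theta^{-1}\ln N)\Phi(\eps)$, which proves (ii).

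To prove the claim, consider any system in which each edge has a constraint ``length $\leq s_e$'' or ``length $\geq n-s_e$''. \textit{Replacing all constraints of the second kind by ``length $\leq s_e$'' cannot decrease the number of maps.} Indeed, each edge has a budget $s_e$, spent on disagreements or on agreements respectively. Switch to charging disagreements, one coordinate at a time. With the other coordinates fixed, the edges whose budgets are exhausted impose affine equations over $\mathbb F_2$ on the current coordinate. The switch replaces this system by its homogeneous version, which has at least as many solutions.

Put $s_e=\min(j_e,n-j_e)$ for $e\in F$. The observation and Lemma \ref{lem: mono} give
\[
Z_{F,\mathbf j}\leq\hom(H,B)\prod_{e\in F:\,s_e\geq r}V_{s_e}/V.
\]
Since $V_s\leq nS_s$ for $s\leq n/2$, we have $\pi_{j_e}V_{s_e}/V\leq n\theta\leq1$. This proves the claim if some $s_e\geq r$.

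Otherwise $j_e=n-s_e>n-r$ for all $e\in F$. Let $Y(s)$ count the maps with lengths at least $n-s$ on $F$ and at most $r$ elsewhere. Fix $uv\in F$. Take such a map and one of the at least $n-s$ coordinates $i$ in which $u,v$ disagree. Consider the subgraph of edges outside $F$ that have $r$ disagreements away from $i$. Coordinate $i$ is constant on its components; flip it on the component of $v$. We obtain a map counted by $Y(s+1)$, together with one of its at most $s+1$ coordinates in which $u,v$ agree. The operation is injective, so $(n-s)Y(s)\leq(s+1)Y(s+1)$. That is, $Y(s)/S_s$ is nondecreasing. With $s=\max_es_e<r$, our term is at most
\[
Y(s)\,\theta V/S_s\leq Y(r)\,\theta V/S_r\leq n\theta\hom(H,B),
\]
where $Y(r)\leq\hom(H,B)$ by the observation.
\end{proof}

\section{Reconstruction of the Hamming Space}

This section proves the main theorem.

\begin{theorem}
\label{thm: rigid}
There is a constant $C$ such that for $k\geq C\log n$ and $0\leq\eps\leq1$, every $(k,\eps)$-model can be made isomorphic to $\Gamma$ by adding or deleting at most $n^C\eps NV$ edges. In particular, every $(k,0)$-model is isomorphic to $\Gamma$.
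\end{theorem}

We use long paths to measure distances in a model $G$, and high powers of codegrees to single out nearby vertices. These give coordinates on $G$ in which most neighborhoods are close to balls. Cycle counts then make the error proportional to $\eps$.

We first deal with a parity effect. Call the case where $q=2$ and $r$ is even \textit{exceptional}. In that case we append a parity bit to each word, and put $D=\lceil d_H/2\rceil$ and $R=r/2$. Thus $D$ is half the distance between the extended words, and supports refer to the extended words. In all other cases $D=d_H$ and $R=r$. In every case $B(x,y)=1$ if and only if $D(x,y)\leq R$. A \textit{unit} is a word $e$ with $D(0,e)=1$. We use three facts.
\begin{enumerate}
\item[(F1)] Two units have $D=2$ exactly when their supports are disjoint. A word $a$ with $D(0,a)=\ell$ is a sum of $\ell$ units with disjoint supports, in a number of ways depending only on $\ell$.
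\item[(F2)] There is a map $\phi_0$ into Euclidean space, additive on words with disjoint supports, with $\|\phi_0(a)-\phi_0(a')\|^2=D(a,a')$. (Use a regular simplex in each coordinate.)
\item[(F3)] The graph on the units defined by $D=1$ is $n$ disjoint copies of $K_{q-1}$, or, in the exceptional case, the line graph of $K_{n+1}$. It is vertex-transitive. It is determined by its order, its degree, and the numbers of common neighbors of adjacent and of nonadjacent pairs.
\end{enumerate}
The last assertion is clear for disjoint cliques. For the line graph of $K_m$ with $m\geq9$ it is Connor's theorem \cite{connor}.

Let $p_s(z)=z^s(z+\lambda_1)$ and $\kappa_s=N/(8q\lambda_1^{2s+2})$, with $\kappa_s$ halved in the exceptional case. In any graph $G$ on $N$ vertices, define
\[
\rho_s(x,y)=\kappa_s\|p_s(M)(\mathbf 1_x-\mathbf 1_y)\|^2.
\]
This is a variant of the squared diffusion distance of \cite{coifman}.

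\begin{lemma}
\label{lem: dist}
If $qn\gamma^{2s}\leq1/2$, then in $\Gamma$ we have $\rho_s(x,y)=D(x,y)+O(n^2\gamma^{2s})$ for all $x,y$.
\end{lemma}
\begin{proof}
Write $|\chi|$ for the weight of a character. Then
\[
\rho_s(x,y)=\frac{\kappa_s}{N}\sum_\chi p_s(\lambda_{|\chi|})^2|\chi(x)-\chi(y)|^2,
\qquad \sum_{|\chi|=1}|\chi(x)-\chi(y)|^2=2q\,d_H(x,y).
\]
When $q=2$, the character of weight $n$ has $|\chi(x)-\chi(y)|^2=4(d_H(x,y)\bmod2)$. Moreover $p_s(\lambda_n)$ is $p_s(\lambda_1)$ for even $r$ and $0$ for odd $r$. These characters together contribute exactly $D(x,y)$. The remaining weights $j\geq2$ contribute $O(\sum_jS_j(\lambda_j/\lambda_1)^{2s})=O(n^2\gamma^{2s})$, by Lemma \ref{lem: est}.
\end{proof}

\paragraph{Parameters.}
Fix a multiple $s_0=\Theta(\log n)$ of $4$ such that in $\Gamma$
\begin{equation}
\label{eq: s0}
|\rho_s-D|\leq\tfrac14\quad(s\geq s_0),\qquad B^i(x,y)\leq2V^i/N\quad(i\geq s_0/2).
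\end{equation}
Let $b$ be a large constant, chosen at the very end. From now on, constants in $O(\cdot)$ and $O^*(\cdot)$ may depend on $b$. A quantity is \textit{negligible} if its absolute value is at most $n^{C'-c'b}$ for large $n$, with $C',c'>0$ \textit{independent of $b$}. For numbers or vectors, $u\approx v$ means that $\|u-v\|$ is negligible.

In $\Gamma$ the entry $B^2(x,y)$ depends only on $j=D(x,y)$; call it $c_j$. There is a constant $\sigma>0$ with $c_0,c_1,c_2\geq V_{r-4}\geq\sigma V$. By Lemma \ref{lem: est} there is a constant $J\geq2$ with $c_j\leq\gamma^{j/2}\sigma V$ for $j>J$. Given integers $t\geq1$ and $s\geq s_0$, let $P$ be the polynomial of degree at most $J$ with
\[
P(j)=(\sigma V/c_j)^{t/2}\quad(0\leq j\leq2),\qquad P(j)=0\quad(3\leq j\leq J).
\]
Its coefficients are $O(1)$. In any graph $G$ on $N$ vertices put
\[
\rho=\rho_s,\qquad \phi(x)=\sqrt{\kappa_s}\,p_s(M)\mathbf 1_x,\qquad
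w(x,y)=\Bigl(\frac{M^2(x,y)}{\sigma V}\Bigr)^tP(\rho(x,y))^2.
\]
Thus $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$, and $w$ is symmetric and nonnegative.

In $\Gamma$, at most $(qn)^{2j}$ words $y$ have $D(x,y)=j$, and $P(\rho)=O(n^J)$. We can therefore choose $t=O(\log n)$ so that the words with $D(x,y)>J$ contribute at most $n^{-b}$ to each of $\sum_y(B^2(x,y)/\sigma V)^t$ and $\sum_yw(x,y)$. Since $\sigma^{-t}=n^{O(1)}$, Lemma \ref{lem: dist} then lets us choose $s=O(\log n)$ so that
\begin{equation}
\label{eq: true}
|\rho-D|\leq n^{-b},\qquad\sum_y\bigl|w(x,y)-\mathbf 1_{D(x,y)\leq2}\bigr|\leq2n^{-b}\qquad\text{in }\Gamma.
\end{equation}

\paragraph{Tests.}
For a tuple $\mathbf x=(x_0,\dots,x_4)$, let $z(\mathbf x)\in\mathbb R^{20}$ list the values $\rho(x_i,x_j)$ and $w(x_i,x_j)$ for $i<j$. Let $\Omega=\{0,\dots,4\}^{20}$. For $m\in\Omega$, fix a polynomial $Q_m$ equal to $1$ at $m$ and to $0$ on the rest of $\Omega$. Let $Q_*(z)=\sum_{i=1}^{20}\prod_{a=0}^4(z_i-a)^2$. The \textit{tests} at a vertex $x$ are
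\begin{equation}
\label{eq: tests}
\sum_yw(x,y),\quad\sum_yw(x,y)(1-w(x,y))^2,\quad\frac1V\sum_yM(x,y),\quad\frac1V\sum_yM(x,y)\rho(x,y),
\end{equation}
together with
\[
T_Q(x)=\sum_{x_1,\dots,x_4}Q(z(x,x_1,\dots,x_4))\prod_{i=1}^4w(x,x_i),\qquad Q\in\{Q_*\}\cup\{Q_m,Q_m^2:m\in\Omega\}.
\]

An entry of a power of $M$ counts homomorphisms of a path or cycle, and $M^2(x,y)^t$ counts homomorphisms of $K_{2,t}$. So each test expands into $O(1)$ terms $c\,\hom_x(F,M)$, where $F$ is a rooted graph with $O(\log n)$ edges and $c$ does not depend on $G$.

\textit{In $\Gamma$, each of these terms has absolute value at most $n^{O(1)}$.} Indeed, the factors $(B^2(y,y')/\sigma V)^t$ and $\kappa_s\lambda_1^iB^{2s+2-i}(y,y')$, $0\leq i\leq2$, are at most $n^{O(1)}$, by \eqref{eq: s0} and $\lambda_1=\Omega(V)$. Each summation variable $y$ carries a factor $(B^2(x,y)/\sigma V)^t$ or $B(x,y)/V$, whose sum over $y$ is at most $n^{O(1)}$.

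Let $\mathcal F$ consist of these rooted graphs and the rooted cycles of lengths $s_0/2$, $2s_0+1$, $2s_0+2$ and $2s_0+3$. For the rest of the section, $G$ is a $(k,\eps)$-model with $k\geq2\max_{F\in\mathcal F}e(F)$, a threshold which is $O(\log n)$. Put $h_F(x)=\hom_x(F,M)/\hom_0(F,B)$. Apply Remark \ref{rmk: hom} to $F$ and to two copies of $F$ glued at the root. Since $\Gamma$ is vertex-transitive, we get
\[
\sum_x(h_F(x)-1)^2\leq3\eps N.
\]

Call $x$ \textit{good} if $|h_F(x)-1|\leq n^{-b'}$ for all $F\in\mathcal F$, and \textit{bad} otherwise. Here the constant $b'\geq b$ is so large that every test at a good vertex is within $n^{-b}$ of its value in $\Gamma$. Call a vertex set \textit{small} if its size is $O^*(\eps N)$. The bad vertices form a small set. Since $h\leq2+(h-1)^2$, we also have
\begin{equation}
\label{eq: small}
\sum_{x\in X}h_F(x)=O^*(\eps N)\qquad\text{for $X$ small and $F\in\mathcal F$.}
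\end{equation}
We may assume that at least half of the vertices are good. Otherwise $\eps\geq n^{-O(1)}$, and Theorem \ref{thm: rigid} follows from $e(G)\leq2e(\Gamma)$.

Our candidate for the set of words at distance one from $x$ is
\[
\Lambda(x)=\{y:w(x,y)\geq\tfrac12,\ |\rho(x,y)-1|<\tfrac12\}.
\]
Note that $y\in\Lambda(x)$ if and only if $x\in\Lambda(y)$.

\begin{lemma}
\label{lem: local}
Let $x$ be good.
\begin{enumerate}
\item[(i)] There is a bijection $\iota_x$ from the units to $\Lambda(x)$ with $\rho(\iota_xe,\iota_xe')\approx D(e,e')$.
\item[(ii)] If $y,y'\in\Lambda(x)$ and $\rho(y,y')\approx2$, then some $u\in\Lambda(y)$ satisfies $\phi(u)-\phi(y)\approx\phi(y')-\phi(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq: true}, in $\Gamma$ the first test is $O(n^4)$, the second test and $T_{Q_*}$ are negligible, and $T_{Q_m^2}$ is bounded by a power of $n$ independent of $b$. The same therefore holds at $x$.

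Let $L=\{y:w(x,y)\geq1/2\}$. The first two tests show that $|L|=O(n^4)$, that $w(x,y)\approx1$ on $L$, and that $\sum_{y\notin L}w(x,y)\approx0$. As $T_{Q_*}$ has nonnegative terms, every $\mathbf x\in\{x\}\times L^4$ has $z(\mathbf x)\approx m$ for some $m\in\Omega$, which we call its \textit{type}. By the Cauchy-Schwarz inequality and the bound on $T_{Q_m^2}$, the other tuples contribute negligibly to $T_{Q_m}(x)$. So $T_{Q_m}(x)$ differs negligibly from the number of tuples of type $m$. This number is an integer, and hence is \textit{exactly} the same as in $\Gamma$.

Define types of shorter tuples by restriction. Their numbers also agree with those in $\Gamma$, where a type is determined by its values of $D$. Suppose that in $\Gamma$ every triple $(x,y,y')$ of some type has exactly $\nu$ extensions $(x,y,y',u)$ of a prescribed type. Then the same holds in $G$. Indeed, if $\nu(y,y')$ is the number of extensions, then $\sum(\nu(y,y')-\nu)^2$ is determined by the numbers of $5$-tuples of each type, and so it vanishes.

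Apply this first to the condition $\rho(y,u)\approx0$. It shows that distinct elements of $\Lambda(x)$ have $\rho\approx1$ or $\rho\approx2$. Apply it next to degrees and common neighbors in the graph on $\Lambda(x)$ defined by $\rho\approx1$. Then (F3) gives (i).

For (ii), use the Euclidean identity
\[
\|\phi(u)+\phi(x)-\phi(y)-\phi(y')\|^2=\rho(u,y)+\rho(u,y')+\rho(x,y)+\rho(x,y')-\rho(u,x)-\rho(y,y').
\]
In $\Gamma$, a triple of the given type has exactly one extension with $D(u,y)=D(u,y')=1$ and $D(u,x)=2$. The word $u=y+y'-x$ is one, and the identity applied to $\phi_0$ shows uniqueness. So an extension of this type exists in $G$. The type records that $w(y,u)\approx1$, so $u\in\Lambda(y)$, and the identity gives the required estimate.
\end{proof}

\begin{lemma}
\label{lem: global}
We can identify $V(G)$ with $\Fq^n$ so that, for some small set $X_0$, all vertices outside $X_0$ are good and $\rho(x,y)\approx D(x,y)$ for all $x,y\notin X_0$.
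\end{lemma}
\begin{proof}
An \textit{$\ell$-frame} is a tuple $(x;y_1,\dots,y_\ell)$ with $x$ good, $y_i\in\Lambda(x)$, and $\rho(y_i,y_j)\approx2$ for $i\neq j$. Its \textit{directions} $\phi(y_i)-\phi(x)$ are orthonormal up to negligible errors. If $y_i$ is good, define
\[
\tau_i(x;y_1,\dots,y_\ell)=(y_i;u_1,\dots,u_\ell),
\]
where $u_i=x$ and, for $j\neq i$, the vertex $u_j\in\Lambda(y_i)$ is given by Lemma \ref{lem: local}(ii) for the pair $y_i,y_j$. This reverses the $i$th direction and changes the others negligibly, so the result is a frame. The map $\tau_i$ is injective. Its value determines $x$ and the approximate positions $\phi(y_j)$, and these determine $y_j\in\Lambda(x)$ by Lemma \ref{lem: local}(i).

Among the pairs $(x,y)$ with $x$ good and $y\in\Lambda(x)$, let $\beta$ be the fraction with $y$ bad. The number of such pairs is at most $2\sum_{y\text{ bad}}\sum_xw(y,x)$. By the expansion of the first test and \eqref{eq: small}, this is $O^*(\eps N)$. Hence $\beta=O^*(\eps)$. By Lemma \ref{lem: local}(i) and the transitivity in (F3), each $\tau_i$ is undefined on exactly a $\beta$ fraction of the $\ell$-frames. By injectivity, $\tau_\ell\circ\dots\circ\tau_1$ is undefined on at most an $\ell\beta\leq n\beta$ fraction. Where it is defined, it leads to a frame based at a good vertex $x'$ with
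\begin{equation}
\label{eq: walk}
\phi(x')-\phi(x)\approx\sum_{i=1}^\ell(\phi(y_i)-\phi(x)),
\end{equation}
since at most $n^2$ negligible errors accumulate.

Choose a good vertex $x$ and a word $a$ uniformly and independently. Then choose uniformly an ordered decomposition $a=e_1+\dots+e_\ell$ as in (F1). Given $\ell$, the frame $(x;\iota_xe_1,\dots,\iota_xe_\ell)$ is uniform. We can therefore fix $x$ so that all but $n\beta N$ words $a$ have a decomposition on which the composite map is defined. For each such word choose one, and let $\psi(a)$ be the resulting vertex $x'$.

By Lemma \ref{lem: local}(i), the vectors $\phi(\iota_xe)-\phi(x)$ have the same inner products as the vectors $\phi_0(e)$, up to negligible errors. So \eqref{eq: walk} and (F2) give $\rho(\psi(a),\psi(a'))\approx D(a,a')$. In particular $\psi$ is injective. Let $X_0$ be the complement of its image, and extend $\psi$ to a bijection.
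\end{proof}

The last step uses the fact that a ball has the least total distance from its center among sets of its size. The same observation underlies Chow's theorem on threshold functions \cite{chow}.

\begin{proof}[Proof of Theorem \ref{thm: rigid}]
Make the identification of Lemma \ref{lem: global}. Let $X$ consist of $X_0$ and all $x$ with $\sum_{y\in X_0}M(x,y)>n^{-b}V$. By \eqref{eq: small} for a rooted edge, $X$ is small. For $x\notin X$, the last two tests in \eqref{eq: tests} show that
\begin{equation}
\label{eq: rough}
\sum_y|M(x,y)-B(x,y)|\leq2\sum_y(M(x,y)-B(x,y))\bigl(D(x,y)-R-\tfrac12\bigr)\leq\xi V
\end{equation}
for a negligible $\xi>0$. Here we used $D\approx\rho$ outside $X_0$, and $D\leq n$ and $\rho\geq0$ on $X_0$.

Obtain $M'$ from $M$ by setting the rows and columns of $X$ to zero. By \eqref{eq: small} this changes $O^*(\eps NV)$ entries. Put
\[
E=M'-B,\qquad \Delta=\frac1{NV}\sum_{x,y}|E(x,y)|.
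\]
It remains to prove $\Delta=O^*(\eps)$. The edge count gives $\sum_{x,y}E(x,y)=O^*(\eps NV)$.

Let $j\in\{2s_0+1,2s_0+2,2s_0+3\}$. The closed walks of length $j$ that meet $X$ number at most $j\sum_{x\in X}M^j(x,x)=O^*(\eps V^j)$, by \eqref{eq: s0} and \eqref{eq: small}. With Remark \ref{rmk: hom}, this gives $\tr M'^j-\tr B^j=O^*(\eps V^j)$. Telescoping twice,
\begin{equation}
\label{eq: taylor}
\tr M'^j-\tr B^j=j\tr(EB^{j-1})+\sum_{i_1+i_2+i_3=j-2}\tr\bigl(M'^{i_1}EB^{i_2}EB^{i_3}\bigr).
\end{equation}

We bound a term of the last sum. For $i\leq j$, the row sums of $M'^i$ are $O(V^i)$. The matrix $M^{s_0/2}$ is positive semidefinite, and its diagonal entries at good vertices are $O(V^{s_0/2}/N)$. Hence all entries of $M'^i$ are $O(V^i/N)$ for $s_0/2\leq i\leq j$. The same holds for $B^i$. One of $i_1,i_2,i_3$, say $i$, is at least $s_0/2$. So the term is at most $O(V^i/N)$ times the sum of the entries of the product of the other four factors, taken in cyclic order and with $E$ replaced by its entrywise absolute value $|E|$.

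Write $|E|=E_1+E_2$, where $E_1$ is supported on the pairs avoiding $X$ and $E_2$ on the pairs meeting $X$. Then $E_1$ has entry sum at most $\Delta NV$ and, by \eqref{eq: rough}, row sums at most $\xi V$. The matrix $E_2$ has entry sum at most $2|X|V$ and row sums at most $V$. For a product of nonnegative symmetric matrices, the entry sum is at most that of any one factor times the largest row sums of the others. So each term has absolute value $O(V^j(\xi\Delta+|X|/N))$, and \eqref{eq: taylor} yields
\begin{equation}
\label{eq: first}
|\tr(EB^{j-1})|\leq V^j\bigl(O(\xi\Delta\log n)+O^*(\eps)\bigr).
\end{equation}

Finally let $K=p_{s_0}(B)^2=B^{2s_0+2}+2\lambda_1B^{2s_0+1}+\lambda_1^2B^{2s_0}$. In $\Gamma$ we have $\rho_{s_0}(x,y)=2\kappa_{s_0}(K(0,0)-K(x,y))$, and this is within $1/4$ of $D(x,y)$. The entries of $E$ are positive only where $D\geq R+1$ and negative only where $D\leq R$. Therefore
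\[
\tfrac14\Delta NV\leq\bigl(2\kappa_{s_0}K(0,0)-R-\tfrac12\bigr)\sum_{x,y}E(x,y)-2\kappa_{s_0}\tr(EK).
\]
Since $s_0$ was fixed before $b$, we have $\kappa_{s_0}\leq n^{C_0}N/V^{2s_0+2}$ with $C_0$ independent of $b$. Also $\kappa_{s_0}K(0,0)\leq8n^{C_0}$ by \eqref{eq: s0}. Now \eqref{eq: first} gives
\[
\Delta\leq O(n^{C_0}\xi\log n)\,\Delta+O^*(\eps).
\]
Choose $b$ so large that $\xi\leq n^{-C_0-1}$ and that all the negligible errors above tend to zero. Then $\Delta=O^*(\eps)$, as required.
\end{proof}

\begin{remark}
The proof uses the homomorphism counts of only $O(1)$ graphs, namely those in $\mathcal F$ and their doubles.
\end{remark}

\section{Lower Bounds}

We now show that a code with a well-spread distance distribution largely survives in every model.

\begin{theorem}
\label{thm: lower}
There is a constant $C$ such that $f(k,\eps)\geq n^{-C}\Phi(\eps)$ for all $k\geq C\log n$ and $0\leq\eps\leq1$.
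\end{theorem}
\begin{proof}
By Theorem \ref{thm: rigid}, we may assume that a model $G$ has vertex set $\Fq^n$ and $O^*(\eps NV)$ edges outside $\Gamma$. Let $\cC$ attain $\Phi(\eps)$, and apply a uniformly random isometry of $\Fq^n$ to it. The isometries act transitively on the ordered pairs at distance $j$, so such a pair lies in the image with probability $|\cC|a_j(\cC)/(NS_j)$. Hence some image induces a subgraph of $G$ with average degree $O^*(\eps V\max_{j\geq1}a_j(\cC)/S_j)$. Apply Tur\'an's theorem to this subgraph.
\end{proof}

\begin{corollary}
\label{cor: binary}
Let $k\geq C\log n$.
\begin{enumerate}
\item[(i)] If $\eps\leq1/V$, then $\frac12n^{-C}A_q(n,r+1)\leq f(k,\eps)\leq A_q(n,r+1)$.
\item[(ii)] If $q=2$ and $k=o(n/\log n)$, then $f(k,\eps)=2^{o(n)}\Phi(\eps)$, uniformly for $0\leq\eps\leq1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use $a_j(\cC)\leq S_j$ and the fact that $\Gamma$ is itself a model. For (ii), combine Theorems \ref{thm: barrier} and \ref{thm: lower}; the case $\eps=0$ follows from (i).
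\end{proof}

To evaluate the forced rate explicitly, we need codes beyond the GV bound whose distance distributions are nearly bounded by the binomial one. They come from averaging algebraic-geometry codes over divisor classes, an idea of Vl\u{a}du\c{t} \cite{vladut}; see also \cite{abv}. We include the calculation.

\begin{theorem}
\label{thm: tvz}
Let $q$ be a square, and fix $\eta$ with $0\leq\eta\leq H_q(\delta)-\delta-\frac1{\sqrt q-1}$. Suppose $C\log n\leq k=o(n/\log n)$. Then along an infinite sequence of lengths $n$,
\[
f(k,q^{-\eta n})=q^{(1-H_q(\delta)+\eta+o(1))n}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm: barrier}(i). For the lower bound we use the following facts \cite[Chapters 5 and 7]{stichtenoth}. There are curves over $\Fq$ with genus $g\to\infty$ and with $n=(\sqrt q-1+o(1))g$ rational points. Such a curve has the same number $h$ of divisor classes in each degree. The generating function of its effective divisors is
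\[
\mathcal Z(z)=\frac{\mathcal L(z)}{(1-z)(1-qz)},\qquad \mathcal L(z)=\prod_{i=1}^{2g}(1-\omega_iz),\qquad|\omega_i|=\sqrt q,\qquad \mathcal L(1/q)=hq^{-g}.
\]

For each class of degree $n-r-1$, evaluate the sections of the corresponding line bundle at the $n$ rational points, choosing a basis in each fibre. A nonzero section has at most $n-r-1$ zeros. So we get a linear code $\cC$ of distance greater than $r$, and $|\cC|\geq q^{n-r-g}$ by the Riemann-Roch theorem.

Over all classes together, the words of weight $j>r$, taken up to scalars, correspond to the effective divisors of degree $n-r-1$ that miss exactly $j$ rational points. Subtract once each of the $n-j$ rational points that such a divisor contains. The average of $a_j(\cC)$ over the classes is then
\[
\frac{q-1}h\binom nj\,[z^{j-r-1}]\,(1-z)^j\mathcal Z(z)\leq\frac{q-1}h\binom njz_0^{-(j-r-1)}(1-z_0)^j\mathcal Z(z_0),
\]
where $z_0=(1-1/n)/q$. The inequality holds because the series has nonnegative coefficients. As $g=O(n)$, we have $\mathcal L(z_0)\leq(1+O(1/n))^{2g}\mathcal L(1/q)$, so $\mathcal Z(z_0)=O(nhq^{-g})$. The average is thus $O(n)S_jq^{-r-g}$.

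Summing over $j$, we find a class with $\max_{j\geq1}a_j(\cC)/S_j\leq O(n^2)|\cC|/N$. Hence
\[
\Phi(\eps)\geq\Omega(n^{-2})\min\{|\cC|,\,N/(\eps V)\}.
\]
The rate of $\cC$ is at least $1-\delta-\frac1{\sqrt q-1}-o(1)\geq1-H_q(\delta)+\eta-o(1)$. Theorem \ref{thm: lower} completes the proof.
\end{proof}

For every square $q\geq49$, there is an interval of $\delta$ on which the theorem allows $\eta>0$ \cite{tvz}. There, subgraph counts alone force independent sets exponentially larger than the GV bound.

\section{Concluding Remarks}

Whether local statistics can force codes beyond the GV rate depends on their precision. With relative error $q^{-o(n)}$ and subgraphs with $o(n/\log n)$ edges, they cannot. This confirms the conclusion of \cite{waite} for every argument based on such data. With exact counts, subgraphs with $O(\log n)$ edges already determine the whole proximity graph. We obtain no new bound on $A_q(n,d)$, since our lower bounds transfer existing codes to the models.

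Three questions remain open.
\begin{enumerate}
\item Bounded Subgraphs: Is $\log n$ the right order in Theorem \ref{thm: rigid}? We have not ruled out that exact counts with $k$ fixed determine $\Gamma$.
\item Larger Alphabets: Does Corollary \ref{cor: binary}(ii) hold for $q\geq3$?
\item Induced Counts: What is forced by approximate counts of induced subgraphs? The proof of Theorem \ref{thm: barrier} does not control their relative errors.
\end{enumerate}

\end{document}
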